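# Coded Caching with Correlated User Activity: When Can One Placement Attain the Centralized Delay on Every Activity Pattern?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cache-aided broadcast channel in which the set of active users, called the *pattern*, follows an arbitrary joint distribution, and in which subpacketization is unconstrained. We ask when a single placement can serve every pattern with the Maddah-Ali–Niesen (MAN) delay of a system designed for that pattern alone. Say that two patterns *conflict* if they share at least two users and their MAN placements prescribe different overlaps between two caches. We construct a linear coded placement that attains all the MAN delays whenever there is no conflict, for any number of users and any rational cache fraction $\gamma$.

For large libraries we prove that this condition is also necessary, and that the excess average delay is of the order of a weighted vertex cover of the conflict graph, with constants that depend only on $\gamma$ and the largest pattern size. This converse holds for every distribution among linear schemes that cache each file separately. When $\gamma$ times each pattern size is an integer, it holds for all schemes that cache each file separately and, if $\gamma\ge 1/2$, for all schemes. Finally, when at most three users are active at a time, we find the exact large-library optimum over all schemes, for any population and any correlation.

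## I. Introduction

Coded caching turns receiver memory into multicast opportunities. If $k$ users each store a fraction $\gamma$ of a library and $k\gamma$ is an integer, the scheme of Maddah-Ali and Niesen [1] serves all of them with delay $k(1-\gamma)/(1+k\gamma)$. Its placement is tailored to those $k$ users. In a network, however, caches are filled long before anyone knows who will be active. Decentralized placement [2] needs no such knowledge, but its delay is larger.

Malik, Serbetci and Elia [3] proposed to use what can be predicted, namely how often users are active and which of them are active together. This raises a basic question. For which activity statistics is such a prediction as good as knowing the active users in advance?

### A. Cache states, coded placement and activity correlations

In [3], subpacketization limits the system to the $\Lambda$ cache states of one MAN placement, and each user is associated with one state. The delivery for this architecture is due to [4], [5], and the cost of a random association was found in [6]. The work [3] bounds the average delay and gives association algorithms, one of them with an approximation guarantee. User inactivity is also studied in [7]. An association is a coloring of the users, so separating one pair of users constrains what can be done for other pairs.

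Coded placement weakens this constraint. For three users it lets decentralized caching match centralized caching [8]. In the hotplug model of Ma and Tuninetti [9], the number of active users is known but their identities are not. Tuninetti showed that uncoded placement then incurs a strict penalty [10], and that a Reed–Muller placement recovers the MAN delay [11]. This settles the attainability of the MAN delay when all patterns have the same size.

Under heterogeneous activity the sizes differ, and each size calls for a different placement. One user may belong to many patterns of many sizes, and these may intersect in cycles. One might therefore expect obstructions that involve long chains of patterns, as in graph coloring. We show that, for the classes of schemes specified below, every obstruction is already visible in two patterns and two users.

### B. Network setting

A base station holds independent files $W_1,\dots,W_N$, each uniform on $\mathbb F_q^F$, and serves $K$ users over an error-free broadcast link. The designer chooses $q$ and $F$. Thus, unlike [3], we do not limit the subpacketization. Entropies and delays are measured in files. The cache fraction $\gamma\in(0,1)$ is rational, and $\delta=1-\gamma$.

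The active set is drawn from a known distribution $\mu$ on the subsets of $[K]$. The sets in its support are the *patterns*. This covers independent activity levels as well as the empirical distribution of an activity history, which are the two models of [3].

***Placement phase:*** User $i$ stores a function $Z_i$ of the library, with $H(Z_i)\le\gamma N$. The placement is *file-wise* if each $Z_i$ consists of a separate function of each file.

***Delivery phase:*** A pattern $S$ and its demands are revealed. The base station broadcasts a function of the library, from which each user in $S$ decodes its file without error. The largest transmission length over the demands is $T(S)$. Our schemes serve all demands, and our converses use only distinct demands.

A scheme is *linear* if its placement and its transmissions are $\mathbb F_q$-linear.

### C. Metrics of interest

Let $\pi_k$ be the law of the exchangeable random set $\tau\subseteq[k]$ whose size lies in $\{\lfloor k\gamma\rfloor,\lceil k\gamma\rceil\}$ and has mean $k\gamma$. In the $k$-user MAN placement with memory sharing, $\tau$ is the set of users that store a random symbol. The MAN delay and, for $k\ge2$, the overlap of two MAN caches are

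$$
T_k=E\left[\frac{k-|\tau|}{1+|\tau|}\right],\qquad c_k=P(\{1,2\}\subseteq\tau). \tag{1}
$$

A designer told the pattern in advance could achieve the *genie delay*

$$
\overline T_{\rm g}(\mu)=\sum_S\mu(S)\,T_{|S|}.
$$

**Problem I.1.** Compare $\overline T_{\rm g}(\mu)$ with the large-library optimum

$$
\overline T^*(\mu)=\liminf_{N\to\infty}\ \inf\ \sum_S\mu(S)\,T(S),
$$

where the infimum is over the class of schemes under consideration.

**Definition 1.** Patterns $S,S'$ *conflict* if $|S\cap S'|\ge2$ and $c_{|S|}\ne c_{|S'|}$. We write $\mathrm{vc}(\mu)$ for the least total probability of a vertex cover of the conflict graph, that is, of a family of patterns whose removal leaves no conflict.

We call a pattern *integral* if $|S|\gamma$ is an integer. For such sizes $c_k=\gamma(k\gamma-1)/(k-1)$ is strictly increasing. Hence two integral patterns conflict exactly when they have different sizes and share at least two users.

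### D. Our contribution

- In Section II-A we replace the association of users with cache states by an arbitrary labeling of *pairs* of users, and we realize every labeling by a linear file-wise placement. This attains the genie delay for every conflict-free distribution.
- In Section II-B we prove a rigidity theorem, under any one of the assumptions (a)–(c) stated there: for large libraries, attaining the MAN delay forces the joint cache entropies of the MAN placement. Under the same assumptions, $\overline T^*-\overline T_{\rm g}=\Theta(\mathrm{vc}(\mu))$ for fixed $\gamma$ and bounded pattern size.
- In Section III we determine $\overline T^*(\mu)$ exactly, over all schemes, whenever patterns have at most three users.
- In Section IV we evaluate two examples. One shows that activity levels and pairwise correlations do not determine the optimal delay.

### E. Notations

We write $[n]=\{1,\dots,n\}$, $J+u=J\cup\{u\}$ and $Z_J=(Z_j)_{j\in J}$. The relative dimension of a subspace is its dimension divided by that of the ambient space. We use the following elementary fact.

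**(F)** Among integer random variables with a given mean, the one supported on the nearest integers to that mean is the unique minimizer of the expectation of any strictly convex function.

## II. Main Results: Arbitrary Activity Patterns

We first give the placement and then show that its condition cannot be relaxed.

### A. Assigning cache structure pair by pair

Give each pair of users an arbitrary integer label $\Lambda\ge2$. Call a set $S$ *$\Lambda$-uniform* if $2\le|S|\le\Lambda$ and all its pairs have label $\Lambda$.

**Theorem 1.** *For every $K$, every rational $\gamma\in(0,1)$ and every labeling, there is a linear file-wise placement with cache fraction $\gamma$ that has the following property. For every $\Lambda$ and every $\Lambda$-uniform set $S$, there is an invertible linear change of the coordinates of a file after which the caches of $S$ are uncoded, and the set of users of $S$ that store a random coordinate has the law of $\pi_\Lambda$ restricted to $|S|$ users.*

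*Proof:* See Appendix A. ∎

Each uniform set thus sees distinct states of a $\Lambda$-state MAN placement. The value of $\Lambda$ may change from set to set, and no coloring of the users is needed. The stored content is fixed. Only the coordinates used in delivery depend on $S$.

**Corollary 1.** *If no two patterns conflict, then for every $N$ one linear file-wise scheme achieves $T(S)\le T_{|S|}$ for all patterns $S$.*

*Proof:* For a pattern $S$ with $|S|\ge2$, label its pairs by the largest $\Lambda\le K$ with $c_\Lambda=c_{|S|}$. Since there is no conflict, no pair receives two labels. Label the other pairs arbitrarily and apply Theorem 1.

The restriction of $\pi_\Lambda$ to $S$ is exchangeable. Its size has the same first two moments as under $\pi_{|S|}$, so by (F) it equals $\pi_{|S|}$. MAN delivery in the new coordinates therefore has delay $T_{|S|}$. A lone active user is served with delay $\delta=T_1$. ∎

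### B. Rigidity and the cost of conflicts

Our converse applies under any one of the following assumptions.

- **(a)** The scheme is arbitrary, $\gamma\ge1/2$, and the patterns are integral.
- **(b)** The placement is file-wise, and the patterns are integral. Neither phase needs to be linear.
- **(c)** The scheme is linear and file-wise. The patterns are arbitrary.

**Theorem 2.** *Fix a pattern $S$ of $k$ users and a sequence of schemes with $N\to\infty$ that satisfies (a), (b) or (c). Then $\liminf T(S)\ge T_k$. If $T(S)\to T_k$, then for every $J\subseteq S$,*

$$
\frac{H(Z_J)}{N}\longrightarrow P(\tau\cap J\neq\emptyset), \tag{2}
$$

*where $\tau\subseteq S$ has law $\pi_k$. In particular, $I(Z_i;Z_j)/N\to c_k$ for all distinct $i,j\in S$.*

*Proof:* See Appendices B and C. ∎

**Remark 1.** Under (a), the lower bound $T_k$ is due to Yu, Maddah-Ali and Avestimehr [12], and their argument also yields it for file-wise placement. What we add is the equality case (2). It holds for each set $J$ individually, with no symmetry assumed among the users.

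Combining the two theorems gives our main characterization.

**Theorem 3.** *For every $\gamma$ and $k_{\max}$ there is a constant $\kappa>0$ with the following property. For every $K$ and every $\mu$ whose patterns have at most $k_{\max}$ users, under (a), (b) or (c),*

$$
\overline T_{\rm g}(\mu)+\kappa\,\mathrm{vc}(\mu)\ \le\ \overline T^*(\mu)\ \le\ \overline T_{\rm g}(\mu)+k_{\max}\,\mathrm{vc}(\mu). \tag{3}
$$

*Consequently, $\overline T^*(\mu)=\overline T_{\rm g}(\mu)$ if and only if no two patterns conflict.*

*Proof:* For the upper bound, remove a minimum vertex cover and apply Corollary 1 to the remaining patterns. Serve the removed patterns by unicast.

For the lower bound, we claim that there are $\kappa>0$ and $N_0$, depending only on $\gamma$ and $k_{\max}$, such that for $N\ge N_0$ at least one of any two conflicting patterns has $T(S)\ge T_{|S|}+\kappa$. Suppose not. Keep only the users of the two patterns and rename them. Since finitely many configurations remain, there is a sequence of schemes with $N\to\infty$ in which the delays of two fixed conflicting patterns $S,S'$ tend to $T_{|S|}$ and $T_{|S'|}$. For distinct $i,j\in S\cap S'$, Theorem 2 makes $I(Z_i;Z_j)/N$ tend to both $c_{|S|}$ and $c_{|S'|}$, which is impossible.

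The patterns with excess delay at least $\kappa$ therefore form a vertex cover. By Theorem 2, all other patterns have excess at least $-o(1)$. ∎

**Remark 2.** The constant $\kappa$ comes from compactness and is not explicit. For an activity history, the absence of conflicts can be checked by comparing every two time slots.

## III. Main Results: At Most Three Active Users

When patterns have at most three users, we can find the exact cost of the conflicts, and assumptions (a)–(c) are not needed. The population and the correlations remain arbitrary.

Form a bipartite graph on the two-user and three-user patterns by joining $e$ to $f$ whenever $e\subset f$. Define

$$
w(\mu)=\min_{\mathcal C}\ \Bigg(\sum_{e\in\mathcal C,\ |e|=2}\mu(e)+\frac12\sum_{f\in\mathcal C,\ |f|=3}\mu(f)\Bigg),
$$

where $\mathcal C$ ranges over the vertex covers of this graph.

**Theorem 4.** *If every pattern has at most three users, then for every $K$ and every rational $\gamma\in(0,1)$, the large-library optimum over all schemes is*

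$$
\overline T^*(\mu)=\overline T_{\rm g}(\mu)+\Delta\,w(\mu),\qquad \Delta=\max\Big\{0,\ \frac16-\Big|\gamma-\frac12\Big|\Big\}. \tag{4}
$$

*A linear file-wise scheme achieves this average delay for every $N$.*

*Proof:* See Appendix D. ∎

Since the graph is bipartite, the value (4) and an optimal labeling are found by one minimum-cut computation [13].

## IV. Numerical Examples

**Example 1.** Let $\gamma=1/10$, and arrange the users in a $100\times100$ array, with rows as neighborhoods and columns as workplaces. A pattern is any 20 users of one row or any 50 users of one column. There is no conflict, so one placement attains both $T_{20}=6$ and $T_{50}=7.5$.

For $N\ge20$, applying [10, Theorem 1] to a row shows that every uncoded placement needs delay above $7.57$ on some 20-user pattern. A hotplug placement that reproduces the 50-user MAN placement serves 20 users with delay about $7.22$ under MAN delivery. By Theorem 2, no file-wise placement that attains the MAN delay on all user sets of one of the two sizes can attain it on a pattern of the other size, for large $N$.

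**Example 2.** Let $K=6$ and $\gamma=1/2$. Let $\mu_1$ be uniform on eleven patterns: $\{1,2,3\}$, $\{4,5,6\}$, and the nine pairs that meet both triples. Let $\mu_2$ choose a uniform triple with probability $2/11$ and a uniform pair otherwise.

Under both laws, each user is active with probability $4/11$ and each pair is jointly active with probability $1/11$. The number of active users also has the same distribution. However, $w(\mu_1)=0$ and $w(\mu_2)=1/11$. To see the latter, note that in any cover the fraction of pairs used and the fraction of triples used sum to at least one. Hence

$$
\overline T^*(\mu_1)=\frac{35}{66},\qquad \overline T^*(\mu_2)=\frac{36}{66}.
$$

Correlations beyond second order therefore affect the optimal delay, even with unrestricted coding.

## V. Conclusions

Coded placement allows the relation between caches to be chosen separately for each pair of users. It therefore attains the genie delay whenever no two patterns demand different overlaps from the same pair. Under (a), (b) or (c), and for large libraries, every such conflict has a positive cost. For patterns of at most three users we found that cost exactly.

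For larger patterns, our converse does not cover coding across files when $\gamma<1/2$, and for non-integral patterns it covers only linear file-wise schemes. Our construction also uses a file length exponential in the number of users and uniform sets. It thus establishes a fundamental limit, and leaves open how closely that limit can be approached under the subpacketization constraint of [3].

## Appendix

### A. Proof of Theorem 1

We regard a file as a linear functional on a vector space $V$. User $i$ stores the restriction of every file to a subspace $\mathcal Z_i\subseteq V$ of relative dimension $\gamma$. We build one placement for each label and then merge them. Assigning tensor factors according to a graph is an idea borrowed from matrix models for graph products [14].

**Step 1: MAN placement as an elimination process.** For a label $\Lambda$, write $\Lambda\delta=m+\theta$ with $m$ an integer and $0\le\theta<1$. For stages $a=0,1,\dots$ put

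$$
\beta_{\Lambda,a}=\begin{cases}1/(\Lambda-a),&a<m,\\ \theta/(\Lambda-m),&a=m,\\ 0,&a>m.\end{cases}
$$

We use one finite range of stages, long enough for all labels. Note that $\prod_a(1-\beta_{\Lambda,a})=\gamma$.

Start with $\Lambda$ users. At stage $a$ remove at most one survivor, each with probability $\beta_{\Lambda,a}$. The final survivor set has law $\pi_\Lambda$. If we watch only a subset of the users, its survivors evolve by the same rule. In particular, any survivor set $J$ that can enter stage $a$ satisfies $|J|\beta_{\Lambda,a}\le1$.

**Step 2: Registers.** Work at first over the algebraic closure $\mathbb F$ of $\mathbb F_2$. Choose a positive integer $D$ such that all $D\beta_{\Lambda,a}$ are integers. A *register* is a copy of $\mathbb F^D$. For each stage $a$, introduce a private register $P_{i,a}$ for every user $i$ and a register $E_{S,a}$ for every uniform set $S$. Let $V_a$ be the tensor product of the registers of stage $a$, and let $V=\bigotimes_aV_a$. Put

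$$
Q_{i,\Lambda,a}=\bigotimes_{\Lambda\text{-uniform }S\ni i}E_{S,a},\qquad Q_{i,\Lambda}=\bigotimes_aQ_{i,\Lambda,a},\qquad P_i=\bigotimes_aP_{i,a}.
$$

A subspace defined on some registers is extended by tensoring it with the other registers. Operators are extended by the identity.

We choose subspaces $\mathcal Z_{i,\Lambda,a}\subseteq Q_{i,\Lambda,a}\otimes P_{i,a}$ of relative dimension $1-\beta_{\Lambda,a}$, and subspaces $P_i^-\subseteq P_i$ of relative dimension $\delta$. With $\mathcal Z_{i,\Lambda}=\bigotimes_a\mathcal Z_{i,\Lambda,a}$, we require the following.

- **(G1)** For every $\Lambda$-uniform $S$, every $a$, and every $J\subseteq S$ with $|J|\beta_{\Lambda,a}\le1$, the annihilators in $V_a^*$ of the spaces $\mathcal Z_{i,\Lambda,a}$, $i\in J$, are linearly independent.
- **(G2)** For every $i$ and $\Lambda$, the space $\mathcal Z_{i,\Lambda}$ is a complement of $Q_{i,\Lambda}\otimes P_i^-$ in $Q_{i,\Lambda}\otimes P_i$.

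Each instance of these requirements is a full-rank condition. It is therefore Zariski open in the product of Grassmannians that parametrizes our choices.

Each instance can also be satisfied on its own. For (G1), let the users of $J$ omit disjoint sets of $D\beta_{\Lambda,a}$ coordinates of $E_{S,a}$. For (G2), let each $\mathcal Z_{i,\Lambda,a}$ be the extension of a subspace of $P_{i,a}$, and let $P_i^-$ be a complement of the tensor product of these subspaces.

A product of Grassmannians is irreducible, so finitely many nonempty open subsets have a common point. This point is defined over a finite subfield $\mathbb F_q$, which we use from now on.

**Step 3: One label.** Fix a $\Lambda$-uniform set $S$. We show that $(\mathcal Z_{i,\Lambda})_{i\in S}$ has the structure claimed in the theorem.

For $J$ as in (G1), extend bases of the annihilators to a basis of $V_a^*$ and take the dual basis of $V_a$. Each $\mathcal Z_{i,\Lambda,a}$, $i\in J$, is then spanned by all but a fraction $\beta_{\Lambda,a}$ of this basis. Different users omit disjoint sets of vectors.

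Apply this with $a=0$ and $J=S$, and split $V$ into the summands $e\otimes\bigotimes_{a\ge1}V_a$, one for each basis vector $e$. Every $\mathcal Z_{i,\Lambda}$ is the direct sum of its parts in these summands. Its part is zero if $i$ omits $e$, and it is $e\otimes\bigotimes_{a\ge1}\mathcal Z_{i,\Lambda,a}$ otherwise. In each summand repeat the procedure at the next stage, with $J$ the set of users that remain. The basis chosen may depend on the summand.

The result is a basis of $V$ in which every $\mathcal Z_{i,\Lambda}$, $i\in S$, is a coordinate subspace. Drawing a uniform basis vector one stage at a time performs exactly the process of Step 1 on $S$. The set of users that hold this vector therefore has the required law.

**Step 4: Merging the labels.** Choose a complement $P_i^+$ of $P_i^-$, and let $V_i^\pm$ be the extension of $P_i^\pm$ to $V$. By (G2), $\mathcal Z_{i,\Lambda}$ is the graph of a linear map. That is,

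$$
\mathcal Z_{i,\Lambda}=(I+M_{i,\Lambda})V_i^+,
$$

where $M_{i,\Lambda}$ acts only on $Q_{i,\Lambda}\otimes P_i$, maps $V_i^+$ into $V_i^-$, and vanishes on $V_i^-$. Hence $M_{i,\Lambda}M_{i,\Lambda'}=0$ for all labels $\Lambda,\Lambda'$. Define the cache of user $i$ by

$$
\mathcal Z_i=\Big(I+\sum_\Lambda M_{i,\Lambda}\Big)V_i^+ . \tag{5}
$$

It has relative dimension $\gamma$, however many labels there are.

Fix a $\Lambda$-uniform $S$, and for $i\in S$ put $G_i=I-\sum_{\Lambda'\ne\Lambda}M_{i,\Lambda'}$. This map is invertible, and $G_i\mathcal Z_i=\mathcal Z_{i,\Lambda}$. It acts only on $P_i$ and on the registers of uniform sets that contain $i$ and have a label other than $\Lambda$.

No such set contains another user $j\in S$, because the pair $\{i,j\}$ has label $\Lambda$. The spaces $\mathcal Z_j$ and $\mathcal Z_{j,\Lambda}$ are therefore extensions of subspaces on registers that $G_i$ does not touch, and $G_i$ preserves both. Consequently $G=\prod_{i\in S}G_i$ satisfies $G\mathcal Z_i=\mathcal Z_{i,\Lambda}$ for all $i\in S$ at once. Applying $G^{-1}$ to the basis of Step 3 completes the proof. ∎

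### B. Two entropy lemmas

Consider a sequence of schemes with $N\to\infty$ and bounded delays, for a fixed set of users. As in [12], relabel the files, in both the library and the demands, by a uniformly random permutation, and condition every entropy on this permutation. We do not permute the users. Define

$$
\eta_J(m)=H(W_m\mid Z_J,W_{m+1},\dots,W_N).
$$

By file symmetry, $\eta_J(m)$ is nondecreasing in $m$. Also $\sum_m\eta_J(m)=N-H(Z_J)$.

By Helly's selection theorem we may pass to a subsequence on which all delays converge and $\eta_J(\lceil xN\rceil)\to f_J(x)$ for every $J$ and every $x\in(0,1)$. Put

$$
h(J)=f_J(0+),\qquad \hat h(J)=f_J(1-).
$$

Then

$$
h(J)\le\int_0^1f_J=1-\lim\frac{H(Z_J)}N\le\hat h(J),\qquad \int_0^1f_J\ge1-|J|\gamma. \tag{6}
$$

The first lemma is [12, Lemma 2] with its remainder term kept.

**Lemma 1.** *Let $X$ serve $S$ with distinct demands, and let $J_1\subset\dots\subset J_s\subseteq S$ with $|J_p|=p$. If a collection of files $O$ includes those requested by $J_s$, then*

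$$
0\le H(X\mid Z_{J_s},O)\le T(S)-\sum_{p=1}^s\hat h(J_p)+o(1),
$$

*uniformly in the demands.*

*Proof:* Let $W^{(p)}$ be the file requested by the user in $J_p\setminus J_{p-1}$, where $J_0=\emptyset$. Conditioning on that user's cache and using decodability gives

$$
H(X\mid Z_{J_{p-1}},W^{(<p)})\ge\eta_{J_p}(N-p+1)+H(X\mid Z_{J_p},W^{(\le p)}).
$$

Sum over $p$, and use $\liminf\eta_J(N-p+1)\ge\hat h(J)$. ∎

The second lemma uses the shifted-demand idea behind [12, Theorem 4]. We need it as an exact identity.

Fix $J\subset S$ and positive integers $n,g$ with $n+g=|S\setminus J|$. Number the users of $S\setminus J$ as $1,\dots,n+g$, in any order. Take disjoint blocks $B_1,\dots,B_g$ of $\alpha$ files each, leaving at least $|S|$ files outside them. Let $H'$ and $I'$ denote entropy and mutual information conditioned on $Z_J$ and on all outside files, and divided by $\alpha$.

For $i\in[n]$, let $Y_i$ consist of $\alpha$ transmissions. In the $\ell$th of these, user $i+p$ requests the $\ell$th file of $B_p$ for each $p\in[g]$, and the other users of $S$ request distinct outside files. Put $Y_0=(B_1,\dots,B_g)$ and $C_{i,p}=(Y_{>i},B_{<p})$.

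**Lemma 2.** *With $\Sigma=\sum_{i=0}^n\sum_{p=1}^gI'(Y_i;Z_{i+p}\mid C_{i,p})\ge0$,*

$$
\sum_{u=1}^nH'(Y_{\ge u}\mid Z_u)=\sum_{u=1}^nH'(Y_0\mid Z_u)-\sum_{p=1}^gI'(Y_0;Z_{n+p}\mid B_{<p})+\Sigma. \tag{7}
$$

*Proof:* Given the outside files, every $Y_i$ is a function of $Y_0$. The chain rule therefore gives

$$
\sum_{i=0}^nH'(Y_i\mid C_{i,p})=H'(Y_0\mid B_{<p}). \tag{8}
$$

For $u=i+p$, the pair $(Y_i,Z_u)$ determines $B_p$, so

$$
H'(Y_i\mid C_{i,p},Z_u)=H'(Y_0\mid C_{i,p},Z_u)-H'(Y_0\mid C_{i-1,p+1},Z_u).
$$

These terms telescope along the diagonal $i+p=u$. The last subtracted term vanishes, since its conditioning contains $Y_0$ or all the blocks. The diagonal sum is thus

$$
H'(Y_0\mid Y_{\ge u},Z_u)=H'(Y_0\mid Z_u)-H'(Y_{\ge u}\mid Z_u)
$$

for $u\le n$, and it is $H'(Y_0\mid B_{<p},Z_{n+p})$ for $u=n+p$. Subtracting all diagonal sums from the sum of (8) over $p$ gives $\Sigma$, which is (7). ∎

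In $Y_i$ with $i\ge u$, user $u$ and the users of $J$ request outside files. Lemma 1 therefore bounds $H'(Y_i\mid Z_u)$, and the left side of (7) is at most a sum of $\binom{n+1}2$ such terms.

### C. Proof of Theorem 2

In case (c) we first make a reduction. Run the scheme in parallel under all $N!$ relabelings of the files. This does not increase the delay or change $H(Z_J)$. After reordering the coordinates of each file, every user applies one linear map to all files. Now take the transmission for one vector of distinct demands, and set the unrequested files to zero. It becomes

$$
X=\sum_{j\in S}A_jW_{d_j}. \tag{9}
$$

The same matrices serve every vector of distinct demands, and we use them throughout.

In all three cases, it suffices to prove the claims along every subsequence of the kind chosen in Appendix B. Let $T=\lim T(S)$, $g=\lceil k\delta\rceil-1$ and $n=k-g$.

If $g=0$, then $T_k=\delta$. Lemma 1 and (6) give $T\ge\delta$. Equality forces $f_{\{j\}}\equiv\delta$ and $f_J\equiv0$ for $|J|\ge2$, which is (2).

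Assume now that $g\ge1$. With $\epsilon=T_k-\delta$, we have

$$
\binom{n+1}2\epsilon=ng\delta-\binom{g+1}2\gamma. \tag{10}
$$

Indeed, both sides are affine in $\delta$ on $[g/k,(g+1)/k]$. They agree at the endpoints, where $T_k$ equals $g/(n+1)$ and $(g+1)/n$.

**Step 1: Single caches.** Let $f$ be the average of $f_{\{j\}}$ over $j\in S$. Put $a=\int_0^1f$ and $b=f(1-)$, so that $b\ge a\ge\delta$. Apply (7) with $J=\emptyset$ and $\alpha=\lfloor(N-k)/g\rfloor$, and average over the orderings of the users. In the limit,

$$
\binom{n+1}2(T-b)\ge nga-\sum_{m=1}^g\Big(m-g\int_0^{m/g}f\Big).
$$

Since $g\int_0^{m/g}f\ge ga-(g-m)b$, subtracting (10) gives

$$
\binom{n+1}2(T-T_k)\ge\binom{k+1}2(a-\delta)+\Big[\binom{n+1}2-\binom g2\Big](b-a). \tag{11}
$$

Under (a) we have $g<n$, so the bracket is positive. Under (b) or (c), each $\eta_{\{j\}}$ is constant, so $a=b$. In all cases $T\ge T_k$.

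From now on assume $T=T_k$. Then $a=b=\delta$, and (6) gives $f_{\{j\}}\equiv\delta$ for every $j\in S$.

**Step 2: Lemma 1 is tight along every chain.** Take $\alpha=\lfloor xN\rfloor$. In this step and the next, $o(1)$ refers to letting $N\to\infty$ and then $x\to0$. In this limit each block contributes $h(J)$, that is, $H(B_p\mid B_{<p},Z_J,\text{outside files})/\alpha\to h(J)$.

Apply (7) with $J=\emptyset$ and any ordering of the users. By (10), its right side is $\binom{n+1}2\epsilon+\Sigma+o(1)$. By Lemma 1, $H'(Y_i\mid Z_u)\le\epsilon+o(1)$ for $i\ge u$. Hence $\Sigma=o(1)$ and $H'(Y_{\ge1}\mid Z_1)=n\epsilon+o(1)$. It follows that

$$
H'(Y_1\mid Y_{\ge2},Z_1)\ge\epsilon-o(1). \tag{12}
$$

The terms of $\Sigma$ with $i=0$ are $H'(Z_p\mid Y_{\ge1},B_{<p})$. Since they vanish in the limit, $H'(Z_{[p]}\mid Y_1,C_{1,p})=o(1)$ for $p\le g$. Together with the terms with $i=1$, this gives

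$$
I'(Y_1;Z_{p+1}\mid C_{1,p},Z_{[p]})\le I'(Y_1;Z_{p+1}\mid C_{1,p})+H'(Z_{[p]}\mid Y_1,C_{1,p})=o(1).
$$

Put $\omega_p=H'(Y_1\mid C_{1,p},Z_{[p]})$. For $p\le g$ we obtain

$$
\begin{aligned}
\omega_p&\le H'(Y_1\mid C_{1,p},Z_{[p+1]})+o(1)\\
&\le H'(B_p\mid B_{<p},Z_{[p+1]})+\omega_{p+1}+o(1)\\
&=h([p+1])+\omega_{p+1}+o(1).
\end{aligned}
$$

Moreover $\omega_{g+1}=0$. Summing over $p$ and using (12), (6) and Lemma 1,

$$
T_k\le\sum_{p=1}^{g+1}h([p])\le\sum_{p=1}^k\hat h([p])\le T_k.
$$

Equality thus holds for every ordering of the users. Therefore $h(J)=\hat h(J)=1-\lim H(Z_J)/N$ for all $J\subseteq S$.

Exchanging users $p$ and $p+1$ changes only the $p$th set of the chain, so it leaves the value of $h$ on that set unchanged. Hence $h(J)=h_{|J|}$ depends only on $|J|$, and

$$
h_0=1,\qquad h_1=\delta,\qquad \sum_{s\ge1}h_s=T_k,\qquad h_s=0\ \text{ for } s>g+1. \tag{13}
$$

**Step 3: Cases (a) and (b).** Here $r=k\delta=g+1$ and $t=k-r\ge1$ are integers, and $T_k=r/(t+1)$. Define

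$$
\ell_s=\sum_{p>s}h_p,\qquad \sigma_s=(r-s)h_s-(t+1)\ell_s,\qquad \rho_s=(r-s)h_s-(k-s)h_{s+1}.
$$

Then $\sigma_s-\sigma_{s+1}=\rho_s$, and (13) gives $\sigma_0=\sigma_r=0$.

For $0\le s<r$, apply (7) with $|J|=s$ and with $(t,r-s)$ in place of $(n,g)$. Lemma 1 bounds each $H'(Y_i\mid Z_u)$, $i\ge u$, by $\ell_{s+1}+o(1)$. Thus

$$
\binom{t+1}2\ell_{s+1}\ge t(r-s)h_{s+1}-\binom{r-s+1}2(h_s-h_{s+1}),
$$

which rearranges to

$$
(r-s+1)\rho_s\ge t\,\sigma_{s+1}.
$$

Downward induction from $\sigma_r=0$ shows that all $\rho_s$ and $\sigma_s$ are nonnegative. Since $\sum_{s<r}\rho_s=\sigma_0=0$, every $\rho_s$ is zero. Therefore $h_s=\binom rs/\binom ks$, which is (2).

**Step 4: Case (c).** Let $U_j\subseteq\mathbb F_q^F$ be the kernel of the cache map of user $j$. With the matrices in (9), put $L_j=\sum_{i\ne j}A_iU_j$. Write $U_J$ and $L_J$ for intersections over $J$, and divide all dimensions by $F$. Then $\dim U_J\to h_{|J|}$.

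Decodability means that $A_j$ is injective on $U_j$ and that $A_jU_j\cap L_j=0$. For $v\notin J$, the space $A_vU_{J+v}$ lies in $L_J$ and meets $L_v$ trivially. Hence $\dim L_J\ge\dim U_{J+v}+\dim L_{J+v}$. For $j\neq u$, this gives

$$
\dim L_j\le T_k-h_1+o(1),\qquad \dim L_{\{j,u\}}\ge\sum_{s\ge3}h_s-o(1). \tag{14}
$$

In Step 2, order the users with $u$ last. The term $(i,p)=(n,g)$ of $\Sigma$ is then $\dim\operatorname{Im}A_u-\dim A_uU_u$, which does not depend on $x$. It therefore tends to zero, and so $\dim(\operatorname{Im}A_u\cap L_u)=o(1)$. Since $A_uU_j\subseteq L_j$, (13) and (14) yield

$$
\dim A_uU_j\le\dim L_j-\dim L_{\{j,u\}}+o(1)\le h_2+o(1). \tag{15}
$$

As $A_u$ is injective on $U_u$, there is a projection $\Pi_u$ onto $U_u$ that factors through $A_u$. By (15), $\Pi_uU_j$ contains $U_{\{j,u\}}$ with codimension $o(1)$.

Say that $\Pi_u$ *almost preserves* a subspace $E$ if $\dim(E+\Pi_uE)-\dim E=o(1)$. It almost preserves every $U_j$, and the property passes to any bounded number of sums and intersections. For such $E$, the space $\Pi_uE$ contains $E\cap U_u$ with codimension $o(1)$. Since $U_u\cap(E+E')\subseteq\Pi_uE+\Pi_uE'$, intersection with $U_u$ distributes over these sums up to dimension $o(1)$.

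For disjoint $J,J'\subseteq S$ define

$$
\phi(J,J')=\dim U_J-\dim\sum_{v\in J'}U_{J+v}\ \ge0.
$$

For $u\notin J\cup J'$, the dimension formula for a sum of two subspaces and the distributivity just shown give

$$
\phi(J,J')=\phi(J+u,J')+\phi(J,J'+u)+o(1).
$$

Pass to a further subsequence on which $\nu(R)=\lim\phi(R,S\setminus R)$ exists for all $R\subseteq S$. Iterating the last identity gives $h(J)=\sum_{R\supseteq J}\nu(R)$. Thus $\nu$ is a probability distribution, and it is exchangeable by Möbius inversion. For $R\sim\nu$, (13) gives $E|R|=k\delta$ and

$$
T_k=E\sum_{s=1}^k\frac{\binom{|R|}s}{\binom ks}=E\left[\frac{|R|}{k+1-|R|}\right].
$$

The function $y/(k+1-y)$ is strictly convex on $[0,k]$. By (1) and (F), $S\setminus R$ has law $\pi_k$. This is (2). ∎

### D. Proof of Theorem 4

From (1),

$$
T_1=\delta,\qquad T_2=\max\{\delta,\ 2-3\gamma\},\qquad T_3=\max\{\delta,\ \tfrac53-2\gamma,\ 3-6\gamma\}.
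$$

**Converse.** Take a sequence of schemes whose average delay tends to $\overline T^*(\mu)$, and pass to a subsequence as in Appendix B. We write $T(S)$ for the limiting delays. Lemma 1 and (6) give

$$
T(S)\ge\sum_{p=1}^s(1-p\gamma),\qquad s\le|S|. \tag{16}
$$

Consider a three-user pattern $f=\{1,2,3\}$. Let $Y$ consist of its transmissions for the demands $(1,2,m)$, $3\le m\le N$, and let $B=(W_3,\dots,W_N)$. Let $H'$ and $I'$ be conditioned on $W_1,W_2$ and divided by $N-2$.

User 3 decodes $B$, so $H'(Y)\ge H'(B\mid Z_3)\ge\delta-o(1)$. Lemma 1 gives $H'(Y\mid Z_j)\le T(f)-\delta+o(1)$ for $j=1,2$. Therefore

$$
I'(Z_1;Z_2)\ge H'(Y)-H'(Y\mid Z_1)-H'(Y\mid Z_2)\ge3\delta-2T(f)-o(1).
$$

Since $H'(B\mid Z_1,Z_2)=1-H'(Z_1,Z_2)$, it follows that

$$
\hat h(\{1,2\})\ge1-2\gamma+3\delta-2T(f).
$$

By Lemma 1, every pattern $S\supseteq\{1,2\}$ then satisfies

$$
T(S)+2T(f)\ge5-6\gamma. \tag{17}
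$$

Taking $S=f$ gives $T(f)\ge\frac53-2\gamma$. With (16), this shows that $T(S)\ge T_{|S|}$ for every pattern, which settles the case $\Delta=0$.

If $\Delta>0$, then $5-6\gamma-T_2-2T_3=\Delta$. Put $x_e=T(e)-T_2$ for two-user patterns and $y_f=2(T(f)-T_3)$ for three-user patterns. These numbers are nonnegative, and (17) gives $x_e+y_f\ge\Delta$ whenever $e\subset f$. Hence $(x,y)/\Delta$ is a fractional vertex cover. In a bipartite graph, the fractional and integral minimum weights of a vertex cover coincide [13]. The excess average delay is therefore at least

$$
\sum_e\mu(e)x_e+\frac12\sum_f\mu(f)y_f\ \ge\ \Delta\,w(\mu).
$$

**Achievability.** If $\gamma\le1/3$ or $\gamma\ge2/3$, then $c_2=c_3$, and Corollary 1 applies.

Let $\gamma=1/2$, so that $T_2=1/2$, $T_3=2/3$, $c_2=0$ and $c_3=1/6$. Take an optimal cover $\mathcal C$. Label a pair 3 if it lies in a three-user pattern outside $\mathcal C$, and label it 2 otherwise. Apply Theorem 1, repeating the placement if necessary so that $4\mid F$. All dimensions below are relative to $V$.

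A lone user is served with delay $T_1$, and a pair labeled 2 with delay $T_2$. A two-user pattern labeled 3 must belong to $\mathcal C$. Each of its users holds a part of size $1/3$ that the other lacks, and both lack a part of size $1/6$. It is served with delay $1/3+2/6=T_2+1/6$.

A three-user pattern whose pairs are all labeled 3 is served with delay $T_3$. Any other three-user pattern $\{i,j,l\}$ belongs to $\mathcal C$ and contains a pair labeled 2. Its three caches therefore span $V$, and any two of them intersect in dimension at most $1/6$.

In $V/\mathcal Z_i$, which has dimension $1/2$, the images of $\mathcal Z_j$ and $\mathcal Z_l$ thus have dimension at least $1/3$ each and together span. Take a basis of their intersection and extend it within each image. Each extension has dimension at most $1/6$, so the resulting basis splits into two halves, one in each image. Lifting the halves gives

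$$
V=\mathcal Z_i\oplus R_{ij}\oplus R_{il},\qquad R_{ij}\subseteq\mathcal Z_j,\quad R_{il}\subseteq\mathcal Z_l,
$$

where $R_{ij}$ and $R_{il}$ have dimension $1/4$. Do this for all three users.

For each pair $\{i,j\}$, send the sum of the coordinates of $W_{d_i}$ on $R_{ij}$ and those of $W_{d_j}$ on $R_{ji}$. Each user cancels the unwanted summands and decodes. The delay is $3/4=T_3+1/12$. In total, the excess average delay is at most $w(\mu)/6$.

Finally, $T_1,T_2,T_3$ and $\Delta$ are affine in $\gamma$ on each of $[1/3,1/2]$ and $[1/2,2/3]$. Memory sharing over a common extension field gives (4) for the remaining values of $\gamma$. ∎
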